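# On the Non-convergence of Two-layer Transformers with Sign Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) proved that sign gradient descent (SignGD) trains a two-layer softmax transformer at a linear rate on data with one signal token and one noise token. Their noise tokens have disjoint supports. Since the signal reveals the label whatever the noise is, this restriction may look technical. We show that whether it can be removed depends on the query-key width $m_k$.

For $m_k=1$, linear convergence holds for arbitrary noise. For every $m_k\ge2$ it is false. On one fixed training set in $\mathbb R^7$, SignGD from small Gaussian initialization keeps its loss above a positive constant forever, with probability at least $1-2^{1-m_k}-\delta$. For large widths, a second training set keeps the loss above $\log2-\delta$ at every iteration, and the *training* error eventually stays above $1-\delta$. Gradient flow from sufficiently small initialization drives the loss to zero on both sets, at every width.

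## 1 Introduction

SignGD is a standard model for Adam, and it reproduces much of Adam's advantage over gradient descent on transformers (Kunstner et al., 2023). Li et al. (2025) analyzed its whole trajectory on a transformer with trainable queries, keys and values. Each of their examples contains a signal token $y\mu$ and a sparse Gaussian noise token. They found four stages of training, after which attention settles on the noise. The training loss nevertheless reaches $\varepsilon$ in a number of steps proportional to $\log(1/\varepsilon)$.

The loss converges because every noise token has private coordinates, on which the values memorize its label. Suppose instead that the noise cannot be memorized. The data remain linearly separable, so the network only has to keep some attention on the signal. SignGD seems well suited to this, since a saturated softmax shrinks gradients but leaves their signs intact. We ask whether fast convergence holds for all noise tokens.

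**Our contributions.** We keep the architecture, loss, optimizer and signal of Li et al., and let the noise tokens be arbitrary.

- We extend linear convergence to every training set when $m_k=1$, and to every width when the noise tokens alone are linearly separable.
- We show that these two extensions cannot be combined. At every width $m_k\ge2$, SignGD can be trapped permanently, however small the step size and initialization are.
- We show that at large width the trap can prevent almost all progress. The loss never falls appreciably below that of the zero network, and almost every training example ends up misclassified.

*Table 1: Training loss on signal-noise data.*

| Optimizer | Width | Noise | Outcome | Result |
|---|---|---|---|---|
| SignGD | any | separable | linear convergence | Thm. 3.2 |
| SignGD | $m_k=1$ | any | linear convergence | Thm. 3.2 |
| Gradient flow | any | any | tends to $0$ | Prop. 3.3 |
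| SignGD | $m_k\ge2$ | worst case | bounded away from $0$ | Thm. 3.4 |
| SignGD | large | worst case | always $\ge\log2-\delta$ | Thm. 3.5 |

**Technical novelties.** Firstly, we find a rank obstruction: the examples whose signal a rank-one attention matrix can hide are always separable by their noise. Secondly, we build a rank-two configuration that SignGD enters from random initialization and never leaves. Thirdly, we use noise tokens whose $\ell_1$ norm equals that of the signal. Such examples exert almost no force on attention, so they can make up nearly the whole training set without disturbing the trap. Earlier work is discussed in Appendix A.

## 2 Preliminaries

**Notations.** Coordinates are numbered from $0$, with basis vectors $e_0,e_1,\dots$. We write $\phi(x)=1/(1+e^{-x})$ and $\ell(x)=\log(1+e^{-x})$. The symbol $O(\cdot)$ hides only absolute constants.

**Data model.**

**Definition 2.1.** Let $\mu=e_0$. A *signal-noise set* $S$ is a list of $n$ examples $(X_i,y_i)$, with $y_i\in\{\pm1\}$, $X_i=[y_i\mu,\xi_i]$ and $\xi_i\perp\mu$. Repetitions are allowed. We put $z_i=y_i\xi_i$.

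Every such set is linearly separable, since coordinate $0$ of the sum of the two tokens equals the label.

**Two-layer transformers.** The parameters $W$ are $W_Q,W_K\in\mathbb R^{m_k\times d}$ and $W_{V,\pm1}\in\mathbb R^{m_v\times d}$. Let $v$ be the mean row of $W_{V,1}-W_{V,-1}$. For $X=[x^{(1)},x^{(2)}]$, the model of Li et al. is
$$f(W,X)=\sum_{l=1}^2v^\top X\,\mathrm{softmax}\big(X^\top W_K^\top W_Q\,x^{(l)}\big).$$

This function is odd in $X$, so the margin $yf(W,X)$ depends on an example only through $z=y\xi$. We identify examples with these vectors. In particular, classes can be balanced without changing the loss, by including both $(X,y)$ and $(-X,-y)$.

Write $m=m_k$. *Neuron* $r$ is the pair $(q_r,k_r)$. Here $q_r$ is row $r$ of $W_Q$, and $k_r$ is row $r$ of $W_K$ **with the sign of coordinate $0$ reversed**. Define
$$Q_{rz}=\langle q_r,z\rangle,\qquad D_{rz}=k_{r0}+\langle k_r,z\rangle,\qquad u_z=\sum_rq_{r0}D_{rz},\qquad w_z=\sum_rQ_{rz}D_{rz}.$$
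We call $u_z$ and $w_z$ the *logits* of $z$. The signal query gives the noise token weight $\phi(u_z)$, and the noise query gives it weight $\phi(w_z)$. With
$$A_z=\phi(u_z)+\phi(w_z),\qquad \Delta_z=\langle v,z\rangle-v_0,$$
the margin is
$$M_z=(2-A_z)v_0+A_z\langle v,z\rangle=2\langle v,z\rangle-(2-A_z)\Delta_z.\tag{1}$$

**Training algorithm.** The loss is $L_S=\frac1n\sum_i\ell(M_{z_i})$. Full-batch SignGD is
$$W^{(t+1)}=W^{(t)}-\eta\,\mathrm{sgn}\big(\nabla L_S(W^{(t)})\big).$$
Gaussian initialization means independent $N(0,\sigma_0^2)$ entries. We measure time by $\tau=\eta t$ and put $\lambda=m\tau^2$.

## 3 Main Results

The lower bounds concern small initialization and small steps, in the following sense.

**Condition 3.1** (with constant $c>0$). The initialization is Gaussian, and

1. **[Value width]** $m_v\ge1/c$;
2. **[Initialization]** $0<\sigma_0\le c/m_k$;
3. **[Learning rate]** $0<\eta\le c\sigma_0$.

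**Remarks on Condition 3.1.** Our training sets do not depend on $m_k$, $m_v$, $\sigma_0$ or $\eta$. Reducing the step size or the initialization therefore does not remove the trap.

### 3.1 Convergence Analysis: Width One Always Fits

**Theorem 3.2.** Let $S$ be a signal-noise set. Suppose that $m_k=1$, or that some vector has positive inner product with every $z_i$. Fix any $W^{(0)}$ and $\varepsilon\in(0,1)$. For all sufficiently small $\eta$, SignGD reaches $L_S\le\varepsilon$ within $C(1+\log(1/\varepsilon))/\eta$ steps. The constant $C$ depends only on $S$ and $L_S(W^{(0)})$.

The second alternative holds whenever the noise tokens are linearly independent. It covers disjoint supports, and almost surely it covers independent Gaussian noise tokens with at least $n$ nonzero coordinates each.

**Proposition 3.3.** For every signal-noise set and all $m_k,m_v$, there is a neighborhood of $W=0$ from which gradient flow satisfies $L_S\to0$.

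### 3.2 Non-convergence Analysis: Wider Attention Can Fail Forever

**Theorem 3.4.** For every $\delta\in(0,1)$ there are a signal-noise set $S_1$ in $\mathbb R^7$ and constants $c,c_1>0$ with the following property. For every $m_k\ge2$, under Condition 3.1, with probability at least $1-2^{1-m_k}-\delta$:

1. **[Training loss]** $L_{S_1}(W^{(t)})\ge c_1$ for all $t\ge0$.
2. **[Attention]** On two examples with the same noise token and opposite labels, the attention paid to the signal tends to zero.

Thus $m_k=1$ is the only width at which convergence holds for all signal-noise sets. The constant $c_1$ is small. At large width it can be raised almost to $\log2$, the loss of the zero network.

**Theorem 3.5.** For every $\delta\in(0,1)$ there are a signal-noise set $S_2$ in $\mathbb R^7$ and a constant $c>0$ with the following property. For every $m_k\ge1/c$, under Condition 3.1, with probability at least $1-\delta$:

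1. **[Training loss]** $L_{S_2}(W^{(t)})\ge\log2-\delta$ for all $t\ge0$.
2. **[Training error]** For all sufficiently large $t$, at least a $1-\delta$ fraction of the examples have strictly negative margin.

**The failure needs both the width and the optimizer.** SignGD fits $S_2$ at width one, by Theorem 3.2. For small enough $\sigma_0$, with high probability gradient flow fits $S_2$ from the very initialization at which SignGD fails, by Proposition 3.3.

## 4 Proof Sketch

At width one, if both queries prefer the noise token, then $q_0D_z>0$ and $Q_zD_z>0$. Hence $q_0\langle q,z\rangle>0$, so all such examples lie in a half-space and the values can fit them. A trap must therefore create neurons of two different types.

Here is the construction. The constants $\theta,\zeta$ are small, and $K,N_0,C_0,N,B$ are large; Appendix B gives the order in which they are chosen. Put
$$a=\tfrac12+\theta,\qquad\psi=\tfrac34e_5+\tfrac14e_6.$$

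*Table 2: The examples. Each choice of $\pm$ has the stated multiplicity.*

| Example | Multiplicity | Role |
|---|---|---|
| $z^0=2e_3$ | $N_0$ | drives $q_0,k_0$ for bounded $\lambda$ |
| $z^1=-\theta^5e_1$ | $N_1=K^5$ | drives $q_1$, and later $k_0$ |
| $z^2=\theta^4(2e_1+e_2)+\zeta e_6$ | $N_2=K^4$ | drives coordinates 2 and 6 |
| $z^3=e_2+(1+\theta^3)e_3$ | $N_3=K^3$ | drives coordinate 3 |
| $z^4=(2-\theta^2)e_2+e_3$ | $N_4=K^2$ | drives $q_0$ for large $\lambda$ |
| $z^{5\pm}=2e_2+\frac32e_3\pm(ae_4+\zeta e_5)$ | $N_5=K$ | creates and keeps two types |
| $z^{6\pm}=\pm e_4$ | $N_6=1$ | cannot be fitted |
| $b=B^2e_3+B\psi$ | $1$ | starts alignment, raises $v_5,v_6$ |
| $\psi$ | $N$ | the misclassified majority |
| $p=-100N\psi$ | $1$ | prevents memorization of $\psi$ |
| $h=N(3e_3-\psi)$ | $C_0$ | overrides the force of $p$ on attention |

We call $z^0,\dots,z^{6\pm}$ the *small examples*. The set $S_1$ consists of the small examples and $b$. The set $S_2$ consists of the whole table.

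### 4.1 Stage I. Neurons Split into Two Types

Up to an overall sign, almost every neuron soon satisfies
$$(q_0,k_0,q_1,q_2,k_2,q_3,k_3,q_4,k_4)\approx\tau\,(1,1,1,-1,-1,1,1,s_r,s_r),\tag{2}$$
where the $s_r$ are independent uniform signs. We call these nine entries the *core weights*, and the signs on the right their *targets*. The *auxiliary weights* $(q_5,k_5,q_6,k_6)$ have targets $(s_r,s_r,-1,-1)$. The term $2^{1-m_k}$ in Theorem 3.4 is the probability that all $s_r$ agree.

### 4.2 Stage II. The Least Saturated Examples Lock the Pattern

Along (2), the logits grow in proportion to $\lambda$. A logit of size $l\lambda$ enters the gradient with a factor of about $e^{-l\lambda}$. The smallest logits of $z^1,\dots,z^{5\pm}$ have rates $\theta^5\ll\dots\ll\theta$, and the pair $z^{6\pm}$ saturates faster still. This pair keeps a large loss, but it never decides the sign of a core weight's gradient.

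### 4.3 Stage III. The Majority Loses Its Signal

The force of an example on attention is proportional to $\Delta_z$. While $b$ makes $v_5,v_6$ rise as fast as $v_0$, the identity $\|\psi\|_1=1$ keeps $\Delta_\psi$ at its negligible initial value. Meanwhile, the other examples move the attention of $\psi$ and $p$ onto their noise tokens. These tokens point in opposite directions, and the larger one, $p$, wins the competition for the values.

## 5 Conclusion and Limitations

Fast convergence of SignGD in this model extends to all noise tokens at query-key width one, and at no larger width. For wide attention layers, linear separability guarantees neither a fixed decrease of the loss nor any fixed positive training accuracy.

**Limitations.** Our training sets are worst-case. Their noise depends on the label, and their multiplicities and norms are very large functions of $1/\delta$. They lie outside the assumptions of Li et al. and do not contradict their theorem. We assume exact arithmetic, and the step size in Theorem 3.2 may depend on $\varepsilon$. We do not know whether permanent traps exist for Adam, or for typical label-independent noise.

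# Appendix

## A Detailed Related Work

**Training dynamics of transformers.** The closest work is Li et al. (2025). We use their model and their method of tracking update signs. Our Lemma B.2 is a perturbation-tolerant form of their Stage II alignment argument. The opposite signs of the query and key signals, expressed by $q_0,k_0>0$ in our convention, appear in their Stage III.

Song et al. (2024) prove convergence of gradient descent through the value matrix when the embedding dimension is large. The second alternative of Theorem 3.2 is in the same spirit. They also show that softmax attention can have non-optimal stationary points when the values are fixed. Tarzanagh et al. (2023) describe locally optimal attention directions for a fixed head. Goel et al. (2026) obtain global convergence by preconditioning, and Han and Ghoshdastidar (2026) prove failures of particular phased training plans.

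In our examples, queries, keys and values are trained together from small random initialization. We know of no earlier permanent failure of SignGD in this setting, nor of a separation between query-key widths one and two.

**Failures of sign methods and of overparameterization.** The counterexamples of Karimireddy et al. (2019) rely on nonsmooth objectives or stochastic gradients. Ours has a smooth loss and exact gradients. Xu and Du (2023) show that extra ReLU neurons can slow gradient descent from a linear to a polynomial rate. Here extra neurons prevent convergence.

**Borrowed arguments.** That the least saturated terms dominate a gradient is the standard mechanism of implicit-bias analyses (Soudry et al., 2018; Tarzanagh et al., 2023). The last step in the proof of Proposition 3.3 is a homogeneity argument of the kind used by Lyu and Li (2020).

## B Preliminary Lemmas

Constants are chosen in the following order. Each is sufficiently small or large in terms of its predecessors, and all multiplicities are integers.

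1. $\theta\le\delta/20$ is small, and $\kappa=\theta^6$.
2. $R_0\ge1$ is large, $R=150R_0/\kappa$, and $\zeta=R^{-3}$.
3. $K\ge R^3$ is large, and then $N_0$ is large. These fix $n_1=|S_1|$ and the constant $c_*$ of Lemma D.2.
4. $C_0=\lceil10^6/\phi'(20)\rceil$ and $N\ge(n_1+C_0+1)/\theta$.
5. $\lambda_1=N^{-2}$ and $\lambda_0=\kappa^2\lambda_1/9$. Then $\lambda_2\ge\lambda_1$ is large, and then $\lambda_3\ge9\lambda_2/\kappa^2$ is large.
6. $B$ is large, $\nu\le\zeta^2$ is small, and finally $c\le\nu$ is small.

Negating a neuron preserves the loss and commutes with SignGD. We may therefore assume that $q_{r3}+k_{r3}>0$ at initialization. Let $s_r$ be the initial sign of $q_{r4}+k_{r4}$. These signs are independent and uniform. Put $\bar s=\frac1m\sum_rs_r$.

Let $\rho=R_0\sigma_0$, and let $\rho_r$ be the initial sup norm of neuron $r$. Call the neuron *good* if $\rho_r\le\rho$ and, initially, $|q_{rj}+k_{rj}|\ge\sigma_0/R_0$ for $j=3,4$. Otherwise call it *bad*.

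**Lemma B.1.** With probability at least $1-3\theta$,
$$\#\{\text{bad neurons}\}\le\kappa m,\qquad\sum_r\rho_r^2\le m\rho^2,\qquad\|v^{(0)}\|_\infty\le\nu\sigma_0.\tag{3}$$
Moreover, $|\bar s|\le1-8\theta$ with probability at least $1-2^{1-m}-16\theta$. If $m\ge1/c$, then $|\bar s|\le\kappa$ with probability at least $1-\theta$.

*Proof.* For large $R_0$, a neuron is bad with probability at most $\kappa\theta$, and $\mathbb E\rho_r^2\le14\sigma_0^2\le\theta\rho^2$. Also $\mathbb E\|v^{(0)}\|_2^2=14\sigma_0^2/m_v\le\theta\nu^2\sigma_0^2$. Three applications of Markov's inequality give (3).

If $m\le1/(4\theta)$, then $|\bar s|\le1-8\theta$ whenever both signs occur. Otherwise $\mathbb P(|\bar s|>1/2)\le4/m<16\theta$. Finally, $\mathbb P(|\bar s|>\kappa)\le1/(m\kappa^2)$. ∎

**Lemma B.2.** Let $x_t,y_t$ change by at most $\eta$ per step. Suppose each increases by exactly $\eta$ whenever the other exceeds $\chi$. If $x_0\ge y_0$ and $x_0+y_0>2\chi+\eta$, then $x_t>\chi$ and $y_t=y_0+\eta t$ for all $t$.

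*Proof.* We have $x_0>\chi$. Suppose $x>\chi$ through step $t$. Then $y$ has always increased, so $x+y$ has never decreased. If $y_t>\chi$, then $x_{t+1}>x_t$. Otherwise $x_{t+1}\ge x_0+y_0-\chi-\eta>\chi$. ∎

**Lemma B.3.** Suppose a weight of a good neuron moves in direction $\pi\in\{\pm1\}$ at every step from time $T\ge3\rho$ until time $\tau$. Then at time $\tau$ it is within $3T$ of $\pi\tau$.

*Proof.* Up to the first iteration with time at least $T$, the distance is at most $\rho+2(T+\eta)\le3T$. Afterwards it is constant. ∎

## C Gradient

Let $N_z$ be the multiplicity of $z$, and put
$$g_z=\phi(-M_z),\qquad\alpha_z=N_zg_z\Delta_z\phi'(u_z),\qquad\beta_z=N_zg_z\Delta_z\phi'(w_z).$$
The *force* on a variable $x$ is $F[x]=-n\,\partial L_S/\partial x$. Differentiating (1), with the neuron index suppressed and $j\ge1$, gives
$$\begin{aligned}
F[q_0]&=\sum_z\alpha_zD_z,&F[q_j]&=\sum_z\beta_zD_zz_j,\\
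F[k_0]&=\sum_z(\alpha_zq_0+\beta_zQ_z),&F[k_j]&=\sum_z(\alpha_zq_0+\beta_zQ_z)z_j,\\
F[v_0]&=\sum_zN_zg_z(2-A_z),&F[v_j]&=\sum_zN_zg_zA_zz_j.
\end{aligned}\tag{4}$$
Here $z_j$ is coordinate $j$ of $z$. One step adds $\eta\,\mathrm{sgn}F$ to each query or key weight, and $2\eta\,\mathrm{sgn}F$ to each coordinate of $v$.

We will use that $\phi'(x)$ decreases in $|x|$ and that $\frac14e^{-|x|}\le\phi'(x)\le e^{-|x|}$.

## D Proofs

### D.1 Technique Overview

In D.1–D.6 we assume (3) and $|\bar s|\le1-8\theta$. For $S_2$ we also assume $m\ge1/c$ and $|\bar s|\le\kappa$. By Lemma B.1, these events have the probabilities claimed in the theorems. The rest of the argument is deterministic.

Let $\tau_0=\eta\lceil R\sigma_0/\eta\rceil\le2R\sigma_0$. The state at a time $\tau\ge\tau_0$ is *regular* if every good neuron satisfies (2) with error at most $\kappa\tau$ in each entry. We prove that the state at $\tau_0$ is regular and that regularity persists.

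For $\tau\ge\tau_0$, all weights of good neurons are at most $(1+\kappa)\tau$ in absolute value. The bad neurons satisfy
$$\sum_{r\text{ bad}}(\rho_r+\tau)^2\le2m\rho^2+2\kappa m\tau^2\le4\kappa\lambda.\tag{5}$$
We need no other information about them.

### D.2 The Dynamics of Value

Every example has nonnegative coordinates $2$ and $3$. By (4), the values $v_0,v_2,v_3$ therefore increase at every step. For $\tau\ge\zeta\sigma_0$ we have $\|v^{(0)}\|_\infty\le\zeta\tau$. These three values are then within $\zeta\tau$ of $2\tau$, and $\|v\|_\infty\le(2+\zeta)\tau$. Consequently, for $\tau\ge\zeta\sigma_0$,
$$\begin{gathered}
\Delta_z/\tau\in[1,7]\ \text{ for }z^0,z^3,z^4,z^{5\pm},\qquad\Delta_z/\tau\in[-3,-1]\ \text{ for }z^1,z^2,\\
|\Delta_z|\le5\tau\ \text{ for }z^{6\pm},\psi,\qquad\Delta_b/\tau\in[B^2,3B^2],\\
\Delta_h/\tau\in[3N,9N],\qquad|\Delta_p|\le300N\tau.
\end{gathered}\tag{6}$$

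### D.3 Stage I

**Lemma D.1.** For both $S_1$ and $S_2$, the state at time $\tau_0$ is regular.

*Proof.* Let $\tau\le\tau_0$. In this proof $o(\cdot)$ refers to $c\to0$ with all earlier constants fixed, uniformly under Condition 3.1.

We have $\sum_r(\rho_r+\tau)^2\le9R^2m\sigma_0^2\le9R^2c\sigma_0$, so all logits are $o(\sigma_0)$. All margins are bounded by a fixed multiple of $\sigma_0$. Write $\hat z=e_0+z$. Then
$$g_zA_z=\tfrac12-\tfrac14\langle v,\hat z\rangle+o(\sigma_0).\tag{7}$$
For a good neuron, (4) becomes
$$8F[q]=Gk+o(\sigma_0^2),\qquad8F[k]=Gq+o(\sigma_0^2),\qquad G=\sum_zN_z\Delta_z\hat z\hat z^\top.\tag{8}$$

*Step 1: $v_4$ stays small.* By (7),
$$F[v_4]=-\tfrac12\big(Ka(av_4+\zeta v_5)+v_4\big)+o(\sigma_0).$$
This force points towards zero whenever $|v_4|\ge2\zeta|v_5|+\nu\sigma_0$. Since $|v_5|\le2\tau+\nu\sigma_0$ and $\eta\le\nu\sigma_0$, induction gives $|v_4|\le4\zeta\tau+4\nu\sigma_0$. Hence $|v_4|\le8\zeta\tau$ for $\tau\ge\zeta\sigma_0$.

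*Step 2: the rows of $G$.* Let $\zeta\sigma_0\le\tau\le\tau_0$. Say that a row has *direction $x$ with error $\iota$* if it equals $\gamma(x+x')$, where $\|x'\|_1\le\iota$ and $\gamma/\tau$ is bounded below by a positive constant independent of $c$. We use (6) throughout.

- In rows $0$ and $3$, the example $b$ contributes $\Delta_b\hat b$ and $B^2\Delta_b\hat b$. The other contributions are at most $\tau$ times a constant independent of $B$. For large $B$, both rows have direction $e_3$ with error $R^{-2}$.
- Row $1$ involves only $z^1,z^2$, and row $2$ only $z^2,\dots,z^{5\pm}$. In each case the first example dominates. The directions are $e_0$ and $-e_0$ respectively, with error $O(\theta^4+\zeta+K^{-1}\theta^{-5})\le1/4$.
- Put $z^*=2e_2+\frac32e_3$, so that $\Delta_{z^*}\ge4\tau$. Row $4$ equals
$$2aK\big[\Delta_{z^*}(ae_4+\zeta e_5)+(av_4+\zeta v_5)\hat z^*\big]+O(\tau).$$
By Step 1, it has direction $e_4$ with error $O(\zeta+1/K)\le R^{-2}$.

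*Step 3: alignment.* The weights of a good neuron are at most $3R\sigma_0$ in absolute value. By (8) and Step 2, the pairs $(q_3,k_3)$ and $(s_rq_4,s_rk_4)$ obey the update rule of Lemma B.2 with $\chi=4\sigma_0/R$.

Start that lemma at the first iteration with $\tau\ge\zeta\sigma_0$, at which $\tau\le2\zeta\sigma_0$. Each pair then has sum at least $\sigma_0/R_0-4\zeta\sigma_0>2\chi+\eta$. Its larger member stays above $\chi$, and its smaller member is at least $\tau-2\rho$. So both members increase from time $3\rho$ on. By Lemma B.3, $q_3,k_3\ge\tau-9\rho$.

Row $0$ now shows that $q_0,k_0$ increase from time $10\rho$ on, so $q_0,k_0\ge\tau-30\rho$. For $\tau\ge50\rho$, this exceeds $\frac14(\tau+\rho)+\rho$. Rows $1$ and $2$ then show that $q_1$ increases and $q_2,k_2$ decrease.

By Lemma B.3, every error in (2) at time $\tau_0$ is at most $150\rho\le\kappa\tau_0$. ∎

### D.4 Stage II

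The *signed force* on a core or auxiliary weight is its force multiplied by its target.

**Lemma D.2.** There is $c_*>0$, depending only on $\theta,\zeta,K,N_0$, such that the following holds in every regular state. On each core or auxiliary weight of each good neuron, the small examples exert a total signed force of at least
$$\Gamma:=c_*\tau^2e^{-2\theta\lambda}.$$
The signed force of $b$ on each core weight of a good neuron is nonnegative.

*Proof.* Substitute (2) into the definitions, and use (5) for the bad neurons. This gives the following table, in which every entry has an additional error $O(\kappa)=O(\theta^6)$. The columns for $Q$ and $D$ refer to good neurons.

| $z$ | $Q_z/\tau$ | $D_z/\tau$ | $u_z/\lambda$ | $w_z/\lambda$ |
|---|---|---|---|---|
| $z^0$ | $2$ | $3$ | $3$ | $6$ |
| $z^1$ | $-\theta^5$ | $1+O(\theta^4)$ | $1+O(\theta^4)$ | $-\theta^5$ |
| $z^2$ | $\theta^4$ | $1+O(\theta^4)$ | $1+O(\theta^4)$ | $\theta^4$ |
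| $z^3$ | $\theta^3$ | $1+\theta^3$ | $1+\theta^3$ | $\theta^3$ |
| $z^4$ | $\theta^2-1$ | $\theta^2$ | $\theta^2$ | $\theta^4-\theta^2$ |
| $z^{5\pm}$ | $-\frac12\pm as_r$ | $\frac12\pm as_r$ | $\frac12\pm a\bar s$ | $\theta+\theta^2$ |
| $z^{6\pm}$ | $\pm s_r$ | $1\pm s_r$ | $1\pm\bar s$ | $1\pm\bar s$ |

Since $|\bar s|\le1-8\theta$,
$$u_{z^{5\pm}}\ge2\theta\lambda\ge w_{z^{5\pm}}>0,\qquad u_{z^{6\pm}},\,w_{z^{6\pm}}\ge7\theta\lambda.\tag{9}$$

Small examples have margins $O(\tau)$, and $\tau\le\sqrt\lambda$. Thus $g_z\ge\frac12e^{-O(\sqrt\lambda)}$. Let $l_i=\theta^{6-i}$, and let $c_\theta$ denote positive constants depending only on $\theta$. The table and (6) give, for $1\le i<j\le6$,
$$|\beta_{z^i}|\ge c_\theta N_i\tau e^{-2l_i\lambda},\qquad|\alpha_{z^j}|,\,|\beta_{z^j}|\le7N_j\tau e^{-3l_i\lambda}.\tag{10}$$
In the same way, $\alpha_{z^4}\ge c_\theta N_4\tau e^{-2l_4\lambda}$ and $\alpha_{z^0}\ge c_\theta N_0\tau e^{-4\lambda}$.

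*Coordinates $1$ to $6$.* For each weight we name an example $z^i$ whose signed force is at least $c_\theta N_i\tau^2e^{-2l_i\lambda}$. For auxiliary weights this bound has an extra factor $\zeta$.

- For $q_1$, take $z^1$. It has $\beta<0$, $D>0$ and a negative coordinate $1$.
- For $q_2,k_2,q_6,k_6$, take $z^2$. It has $\alpha,\beta<0$, while $q_0,Q,D$ and its relevant coordinates are positive.
- For $q_3,k_3$, take $z^3$. All factors are positive. The same is true for $z^0$.
- For $q_4,k_4,q_5,k_5$, take each of $z^{5\pm}$. By (9), $0<\alpha\le\beta$. If $\pm s_r=1$, then $Q,D\ge\theta\tau/2$. If $\pm s_r=-1$, then $D\le-\theta\tau/2$ and
$$\alpha q_0+\beta Q\le\beta(q_0+Q)\le-\beta\theta\tau/2.$$
Coordinates $4$ and $5$ of the example have sign $\pm$. In both cases the forces therefore have sign $s_r$.

No other small example acts on the auxiliary weights. On the core weights, all remaining contributions come from examples $z^j$ with $j>i$. Since $N_j\le N_i/K$, (10) shows that for large $K$ they total at most half of the named contribution.

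*Coordinate $0$.* The example $z^0$ contributes at least $c_\theta N_0\tau^2e^{-4\lambda}$ to both $F[q_0]$ and $F[k_0]$.

For $k_0$, the term $\beta Q$ of $z^1$ is positive. Every other term from $z^1,\dots,z^{6\pm}$ has a logit of absolute value at least $3l_1\lambda$.

For $q_0$, only the logits $u_z$ occur. The term $\alpha D$ of $z^4$ is positive, and every other small example has $u_z\ge3l_4\lambda$.

With $l=l_1$ and $l=l_4$ respectively, the total force is at least
$$\tau^2\big[c_\theta N_0e^{-4\lambda}+c_\theta e^{-2l\lambda}-O(N_1)e^{-3l\lambda}\big].$$
Above a threshold for $\lambda$ that is independent of $N_0$, the third term is at most half of the second. Below that threshold, it is at most the first if $N_0$ is large. Since every $l_i\le\theta$, this proves the bound $\Gamma$.

Finally, $\Delta_b,Q_b,D_b>0$. Among core weights, $b$ acts only on $q_0,k_0,q_3,k_3$, and it pushes all four upwards. ∎

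For $S_1$, Lemma D.2 says that in a regular state every core weight of a good neuron moves in its target direction. The errors in (2) are unchanged, so the next state is regular too. Together with Lemma D.1, this shows that **on $S_1$ the state is regular for all $\tau\ge\tau_0$**.

### D.5 Stage III

**Lemma D.3.** On $S_2$, at every time $\tau\ge\tau_0$ the state is regular, and the next update of every good neuron has the following properties.

- (a) The core weights move in their target directions.
- (b) If $\lambda\ge\lambda_0$, so do the auxiliary weights with target $-1$.
- (c) If $\lambda\ge\lambda_2$, so do all auxiliary weights.

*Proof.* For small $c$ we have $m\tau_0^2<\lambda_0$. Also, $\lambda\le\lambda_3$ implies $\tau\le\sqrt{c\lambda_3}$. Hence, for small $c$,
$$|M_z|\le1\ \text{ and }\ g_z\ge\tfrac14\qquad\text{for all }z,\text{ whenever }\lambda\le\lambda_3.\tag{11}$$

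We use induction on the iteration. Lemma D.1 and the earlier instances of (a) make the current state regular. By Lemma B.3 and the earlier instances of (b) and (c), good neurons also satisfy:

- (b′) if $\lambda\ge\lambda_1$, the auxiliary weights with target $-1$ are within $\kappa\tau$ of $-\tau$;
- (c′) if $\lambda\ge\lambda_3$, all auxiliary weights are within $\kappa\tau$ of $\tau$ times their targets.

We compare the forces of $b,\psi,p,h$ on a good neuron with $\Gamma$. In sums over neurons we use (5) and $|\bar s|\le\kappa$.

*The example $b$.* Regularity gives $u_b,w_b\ge B^2\lambda/2$. By (4) and (6), its force on an auxiliary weight is $O(B^5\tau^2e^{-B^2\lambda/2})$. For large $B$, this is at most $\Gamma/4$ in absolute value for all $\lambda\ge\lambda_0$.

*The example $\psi$.* Suppose first that $\lambda\le\lambda_3$. At all earlier times $A_b\ge1/2$, because its logits are near zero in Stage I and positive afterwards. By (11), $b$ contributed at least $B/32$ to each of $F[v_5]$ and $F[v_6]$. The other contributions are bounded independently of $B$.

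Thus $v_5,v_6$ have increased by $2\eta$ at every step, as has $v_0$. The coordinates of $\psi$ sum to one, so $\Delta_\psi$ still has its initial value. In particular, $|\Delta_\psi|\le2\nu\sigma_0\le2\nu\tau$. The force of $\psi$ on any weight of the neuron is therefore $O(N\nu\tau^2)$. For small $\nu$, this is at most $\frac14c_*\tau^2e^{-2\theta\lambda_3}\le\Gamma/4$.

Suppose next that $\lambda>\lambda_3$. By (c′), up to errors $O(\kappa)$,
$$Q_\psi/\tau=\tfrac34s_r-\tfrac14,\qquad D_\psi/\tau=\tfrac34(1+s_r),\qquad u_\psi/\lambda=\tfrac34,\qquad w_\psi/\lambda=\tfrac38.\tag{12}$$
The force is then $O(N\tau^2e^{-\lambda/3})$, which is at most $\Gamma/4$ for large $\lambda_3$.

*The examples $p$ and $h$.* Regularity alone gives $Q_h,D_h\in[1.9N\tau,4.1N\tau]$, and hence
$$N\lambda\le u_h\le5N\lambda,\qquad N^2\lambda\le w_h\le20N^2\lambda.\tag{13}$$
Every term of $h$ in (4) is positive on $q_0,k_0,q_3,k_3$, negative on the auxiliary weights, and zero on the other core weights.

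If $\lambda\ge\lambda_1$, then (b′) controls $\langle q_r,\psi\rangle/\tau$ and $\langle k_r,\psi\rangle/\tau$ up to $O(\kappa)$. Both equal $-1$ when $s_r=-1$, and both lie in $[-1,\frac12]$ when $s_r=1$. So each has average at most $-\frac14+O(\kappa)$, and their product has average at least $\frac14-O(\kappa)$. Since $p=-100N\psi$, it follows that
$$u_p\ge20N\lambda,\qquad w_p\ge2000N^2\lambda\qquad(\lambda\ge\lambda_1).\tag{14}$$

Now let $\lambda<\lambda_2$. We compare each term of $p$ in (4) with the corresponding term of $h$.

- The ratios $|\Delta_p/\Delta_h|$, $|Q_p/Q_h|$, $|D_p/D_h|$ and $|p_j/h_j|$, for $j=5,6$, are at most $100$. A term contains at most three of these factors.
- By (11), $g_p/g_h\le4$.
- The ratio of the $\phi'$ factors is at most $1/(4\phi'(20))$. For $\lambda\le\lambda_1$ this follows from (13). For $\lambda\ge\lambda_1$ the ratio is at most $1$, by (13) and (14).

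Each term of $p$ is thus at most $10^6/(C_0\phi'(20))\le1$ times the term of $h$, in absolute value. Their joint signed force is nonnegative on the core weights and on the auxiliary weights with target $-1$.

For $\lambda\ge\lambda_2$, (13) and (14) bound their joint force on any weight of the neuron by $O(N^3\tau^2e^{-N\lambda})$. This is at most $\Gamma/4$ for large $\lambda_2$.

*Conclusion.* Consider any weight covered by (a), (b) or (c). The small examples contribute signed force at least $\Gamma$. Each of $b$, $\psi$ and the pair $\{p,h\}$ contributes at least $-\Gamma/4$. The total is positive, which completes the induction. ∎

### D.6 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Realize $z^{6\pm}$ by the noise token $e_4$ with labels $\pm1$. The state is regular for all $\tau\ge\tau_0$, so (9) gives $2-A_{z^{6\pm}}\le2e^{-7\theta\lambda}\to0$. This proves part 2.

By (1) and (6), for $\tau\ge\tau_0$,
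$$M_{z^{6+}}+M_{z^{6-}}\le20\tau e^{-7\theta\tau^2}\le20/\sqrt\theta.$$
The final bound also holds before $\tau_0$, when all margins are small. Since $\ell$ is convex and decreasing, $L_{S_1}\ge c_1:=\frac2{n_1}\ell(10/\sqrt\theta)$ at all times. ∎

*Proof of Theorem 3.5.* The choice of $N$ gives $N/n\ge1-\theta$. Put $x=\langle v,\psi\rangle$.

*Training loss.* If $\lambda\le\lambda_3$, then $|M_\psi|\le2\|v\|_\infty\le\theta$ for small $c$. Hence $nL_{S_2}\ge N(\log2-\theta)$.

If $\lambda>\lambda_3$, then (1), (6), (12) and (14) give
$$|M_\psi-2x|+|M_p+200Nx|=O(N\tau e^{-\lambda/3})=O(N/\sqrt m).\tag{15}$$
This is at most $\theta$ for small $c$. For every real $x$,
$$N\ell(2x)+\ell(-200Nx)\ge N\log2.$$
Indeed, this is clear for $x\le0$. For $x>0$, use $\ell(2x)\ge\log2-x$ and $\ell(-200Nx)\ge200Nx$. Since $\ell$ is 1-Lipschitz, we again get $nL_{S_2}\ge N(\log2-\theta)$.

In both cases, $L_{S_2}\ge(1-\theta)(\log2-\theta)\ge\log2-\delta$.

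*Training error.* As $t\to\infty$, the left side of (15) tends to zero and $A_p\to2$. Also $M_b\to\infty$, so $g_b\to0$. Let $t$ be large and suppose $x\ge-1/(400N)$. Then $g_p\ge1/3$ and $A_p\ge3/2$. For $j=5,6$, the contributions to $F[v_j]$ are:

- at most $-50N\psi_j$ from $p$;
- at most $2N\psi_j$ from $\psi$;
- negative from $h$;
- at most $2n_1\zeta+2Bg_b\le N$ from all other examples.

Since $\psi_j\ge1/4$, both forces are negative, so $x$ decreases by $2\eta$. No step increases $x$ by more than $2\eta$. Hence, from some time on,
$$x\le-\frac1{400N}+2\eta\le-\frac1{800N}.$$
Since $M_\psi-2x\to0$, all $N$ copies of $\psi$ have negative margin for all large $t$. ∎

### D.7 Proofs of Theorem 3.2 and Proposition 3.3

Here subscripts $i$ index examples, and $L=L_S$. With $\ell_i=\ell(M_i)\le nL$, we have $g_i=1-e^{-\ell_i}\ge\ell_i/(1+\ell_i)$. Therefore
$$\frac1n\sum_ig_i\ge\frac{L}{1+nL}.\tag{16}$$

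*Proof of Theorem 3.2.* Call an index set $I$ *separable* if some vector has positive inner product with $z_i$ for all $i\in I$. There are finitely many index sets. So there is $\gamma\in(0,1]$ such that each separable $I$ has a vector $x_I\perp e_0$ with $\|x_I\|_\infty\le1$ and $\langle x_I,z_i\rangle\ge\gamma$ on $I$. Let $Z=\max(1,\max_i\|z_i\|_1)$.

At any $W$, the set $I=\{i:A_i>3/2\}$ is separable. This is immediate under the second alternative. If $m_k=1$, each $i\in I$ has $u_i=q_0D_i>0$ and $w_i=Q_iD_i>0$, so $\langle q_0q,z_i\rangle>0$.

Put $x=e_0+x_I/(6Z)$, so that $\|x\|_\infty=1$. By (1),
$$\langle\nabla_vM_i,x\rangle=2-A_i+\frac{A_i\langle x_I,z_i\rangle}{6Z}.$$
This is at least $\gamma':=\gamma/(4Z)$ for $i\in I$, and at least $\frac12-\frac14\ge\gamma'$ otherwise. Let $\Phi(L)=\log L+nL$, which is increasing and concave. By (16), at every $W$,
$$\|\nabla_WL\|_1\ge\|\nabla_vL\|_1\ge\gamma'/\Phi'(L).$$

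Write $L_t=L(W^{(t)})$, assume $L_0>\varepsilon$, and set $H=2(\Phi(L_0)-\Phi(\varepsilon))/\gamma'$. For $\eta\le1$, the first $\lceil H/\eta\rceil$ steps stay in a compact cube independent of $\eta$. There, Taylor's theorem gives
$$L_{t+1}\le L_t-\eta\|\nabla L(W^{(t)})\|_1+C'\eta^2$$
for some constant $C'$. While $L_t>\varepsilon$, and for small enough $\eta$,
$$\Phi(L_{t+1})\le\Phi(L_t)-\gamma'\eta+C'\Phi'(\varepsilon)\eta^2\le\Phi(L_t)-\gamma'\eta/2.$$
So the loss reaches $\varepsilon$ within $\lceil H/\eta\rceil$ steps. ∎

*Proof of Proposition 3.3.* Gradient flow satisfies $\int_0^t\|\dot W\|_2^2\le L(0)$. It therefore exists for all time, and $\|v(t)\|_2^2\le C(1+t)$ for some $C$. Moreover, $\dot L\le-\frac2{m_v}\|\nabla_vL\|_2^2$.

From $W=0$, the queries and keys remain zero, so $A_i=1$ and $|\partial L/\partial v_0|=\frac1n\sum_ig_i$. By (16), $L\to0$. Fix $t_1$ with $nL(t_1)<\ell(1)$. By continuous dependence on the initial point, this inequality holds for all initializations in a neighborhood of zero.

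After $t_1$, all margins exceed $1$ and $nL<1$. Margins are linear in $v$, so (16) gives
$$\langle-\nabla_vL,v\rangle=\frac1n\sum_ig_iM_i\ge L/2.$$
Hence $\frac{d}{dt}(1/L)\ge1/(2m_vC(1+t))$. The right side has a divergent integral, so $L\to0$. ∎
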